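\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\xmat}{\mathbf}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Tail Index of Multivariate Spatiotemporal ARCH Fields with Exact Conditional Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ARCH models with mutual instantaneous spill-overs, the volatility term is generally not the conditional variance. This paper determines the price of requiring that it is. We consider the multivariate spatiotemporal model with a classical, linear ARCH equation on a lattice of dimension at least two. Let $\kappa^*$ be the supremum of the orders of moments that a non-trivial stationary solution can have. We prove that $2<\kappa^*<4$ throughout the stable region, with no restriction on the distribution of the errors. Hence, even the weakest mutual spill-over makes a moment of order below four infinite. For small equal coefficients $w$, we show that $(4-\kappa^*)\ln(1/w)$ lies asymptotically between $2\ln\mu$ and $2\ln D$. Here, $D$ is the number of neighbours and $\mu$ is the growth rate of neighbour-avoiding walks. For rook contiguity, $\mu\ge D/2$. The lower bounds for $\kappa^*$ come from solutions with bounded errors. The logarithmic specification is free of this restriction.
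\end{abstract}

\noindent{\it Keywords:} Conditional heteroscedasticity, heavy tails, multivariate spatiotemporal data, spatial simultaneity, tail index

\section{Introduction}

An ARCH time series has the property that its volatility term is the conditional variance of the next observation (Engle 1982). This is why the term can be read as a measure of risk. In space, neighbouring locations affect each other within the same period, and the property is lost. Otto, Schmid and Garthoff (2018) noted this when they introduced spatial ARCH models. They recovered a one-sided version of the property for triangular weight matrices, which exclude mutual influence. The same caveat applies to the later generalisations (Otto and Schmid 2019; see the review by Otto et al.\ 2023).

Otto (2022) proposed a multivariate spatiotemporal model, the vec-spARCH process, with instantaneous spatial and cross-variable spill-overs. Its volatility equation is logarithmic, and classical ARCH structures are named there as the first topic for further work. Two questions arise. Is there a random field whose variance, given the past and all other current observations, follows the classical equation exactly? If so, how light can its tails be? For time series, the second question is answered by the theory of Kesten (1973). In particular, the tail index of a Gaussian ARCH(1) process tends to infinity as its coefficient tends to zero.

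We show that the spatial answer is different. Exact fields exist throughout the stable region, but their tail indices are bounded by a number $\kappa^*<4$ that depends only on the coefficients. No choice of errors avoids this bound, apart from errors that are pure signs. As the size $w$ of symmetric spill-overs tends to zero, $\kappa^*$ tends to four. For the usual contiguity matrices, the distance from four has the exact order $1/\ln(1/w)$.

The squared observations of such a field have linear regressions on each other. Fields with this property go back to the harnesses of Hammersley (1967) and Williams (1973) and the conditional autoregressions of Besag (1974). Kingman (1985, 1986) studied their construction, Bryc (2001) analysed non-Gaussian examples on the line, and Lu and Sun (2025) treated compatibility for count variables. The closest result to our upper bounds is that of Bryc and Pluci\'nska (1985): linear regressions and constant conditional variances force an infinite sequence to be Gaussian under non-degeneracy conditions. We use their argument in a preliminary lemma. It needs fourth moments of the observations, whereas our theorems concern the range below four. There, the proofs rest on the non-negativity of the squares and on the geometry of the lattice. To our knowledge, no bounds in this range have been published.

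The results matter for applied work because volatility clusters are commonly measured by correlations of squared observations. In an exact linear model, these correlations do not exist. Conversely, data with finite fourth moments cannot follow such a model. This supports the logarithmic specification for a reason other than computational convenience.

Section \ref{sec:model} defines the model and states the results. Section \ref{sec:examples} gives examples and comparisons, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Exact Multivariate Spatiotemporal ARCH Model}\label{sec:model}

\subsection{Model specification}

At each time $t\in\mathbb Z$, we observe $p\ge1$ variables at each location of $\mathbb Z^q$. The array $\xmat Y_t$ has one row per location and one column per variable, and $\xmat Y_t^{(2)}$ contains its squared entries. The classical counterpart of the vec-spARCH equation is
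\[
\xmat H_t=\xmat A+\xmat W\,\xmat Y_t^{(2)}\,\xmat\Psi+\xmat Y_{t-1}^{(2)}\,\xmat\Pi .
\]
Here, $\xmat W$ is the spatial weight matrix, and $\xmat\Psi$ and $\xmat\Pi$ are $p\times p$ matrices. We call the elements of $V=\mathbb Z^q\times\{1,\dots,p\}$ sites and put $Z_{t,i}=Y_{t,i}^2$ for $i\in V$. In vectorised form,
\[
h_t=a+\xmat BZ_t+\xmat CZ_{t-1},\qquad
\xmat B=(b_{ij})=\xmat\Psi'\otimes\xmat W,\qquad \xmat C=\xmat\Pi'\otimes\xmat I .
\]

Let $\mathcal F_{t,-i}$ be generated by all observations before time $t$ and by $Y_{t,j}$, $j\ne i$. A \emph{solution} is a process with finite variances, strictly stationary in space and time, such that
\begin{equation}\label{eq:model}
E(Y_{t,i}\mid\mathcal F_{t,-i})=0,\qquad
Var(Y_{t,i}\mid\mathcal F_{t,-i})=h_{t,i}\qquad\text{for all }t,i .
\end{equation}
This is the spatial version of a semi-strong ARCH process in the sense of Drost and Nijman (1993). Nothing further is assumed about the errors $\varepsilon_{t,i}=Y_{t,i}/h_{t,i}^{1/2}$. Moreover, the process need not be Markov, be ergodic or have a density.

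A solution is \emph{trivial} if $\varepsilon_{t,i}^2=1$ almost surely for all $t,i$. The quantity of interest is the \emph{maximal tail index}
\[
\kappa^*=\sup\{\kappa:\ \text{some non-trivial solution has }E|Y_{t,i}|^\kappa<\infty\text{ for all }i\}.
\]

\subsection{Assumptions and parameter space}

\begin{assumption}\label{ass:W}
The dimension is $q\ge2$. The matrix $\xmat W$ is non-negative and translation invariant, with zero diagonal, row sums one and finitely many positive entries per row. Its pattern of positive entries is symmetric and includes all rook neighbours.
\end{assumption}

Rook and queen contiguity are the standard examples. The weights themselves may be asymmetric.

\begin{assumption}\label{ass:par}
The intercepts are positive and constant over space, the entries of $\xmat\Psi$ are positive, and those of $\xmat\Pi$ are non-negative. All column sums of $\xmat\Psi+\xmat\Pi$ are smaller than one.
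\end{assumption}

The last condition is only a choice of units. If a solution exists, taking expectations in \eqref{eq:model} shows that it holds once every variable is scaled to unit variance. Such a scaling of the coefficients is possible exactly when $\xmat\Psi+\xmat\Pi$ has spectral radius below one. Since $\xmat B+\xmat C$ is a contraction in the row sum norm, the squares of a trivial solution equal the constant vector $\bar m=(\xmat I-\xmat B-\xmat C)^{-1}a$. Trivial solutions thus have no volatility clusters.

We write $i\sim j$ if $b_{ij}>0$. This makes $V$ a connected graph of constant degree $D$, with graph distance $\dist$. Let $\rho<1$ be the largest row sum of $\xmat B$. Let $w$ and $\underline b$ be its largest and smallest positive entries. Define
\begin{equation}\label{eq:L}
L=\frac{4}{\underline b^2}\quad\text{if }\underline b<w,\qquad
L=\frac{1+\sqrt{1-4w^2}}{2w^2}\quad\text{if }\underline b=w .
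\end{equation}
Then $1\le Lw\le\nu/w$, where $\nu=4(w/\underline b)^2$ in the first case and $\nu=1$ in the second.

\begin{proposition}\label{prop:exist}
Let Assumptions \ref{ass:W} and \ref{ass:par} hold, and let $0<\eta<1$ satisfy
\begin{equation}\label{eq:eta}
\rho L^\eta<1\qquad\text{or}\qquad Dw\,(Lw)^\eta(1+D\rho)<1 .
\end{equation}
Then there is a non-trivial solution, ergodic in time, with $\varepsilon_{t,i}^2\le L$ and $E|Y_{t,i}|^{2+2\eta}<\infty$.
\end{proposition}

The first condition holds for all small $\eta$. Neither condition involves the temporal coefficients.

\subsection{The maximal tail index}

The first theorem covers the whole parameter space.

\begin{theorem}\label{th:gap}
Under Assumptions \ref{ass:W} and \ref{ass:par},
\[
2<2+\frac{2\ln(1/\rho)}{\ln L}\le\kappa^*<4 .
\]
\end{theorem}

By Jensen's inequality, neighbouring sites have the same finite moments. Hence, there is a $\delta>0$ such that $E|Y_{t,i}|^{4-\delta}=\infty$ for every non-trivial solution and every site.

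The second theorem measures the gap. A path $\gamma_0,\dots,\gamma_n$ of distinct sites is \emph{neighbour-avoiding} if $\gamma_k\sim\gamma_l$ exactly when $|k-l|=1$. Let $N_n(i,j)$ count these paths with $(\gamma_0,\gamma_1)=(i,j)$, and put
\[
\mu=\min_{i\sim j}\ \liminf_{n\to\infty}N_n(i,j)^{1/n}.
\]

\begin{theorem}\label{th:law}
Let Assumptions \ref{ass:W} and \ref{ass:par} hold, with $\xmat W$ and $\xmat\Psi$ symmetric. If $\xmat\Psi$ is multiplied by a scalar that tends to zero, then
\[
4-\frac{2\ln(\nu D)+o(1)}{\ln(1/w)}\ \le\ \kappa^*\ \le\ 4-\frac{2\ln\mu-o(1)}{\ln(1/w)} .
\]
\end{theorem}

The mechanism can be described informally. A very large square $R$ raises the conditional mean of each neighbouring square to about $wR$. Most neighbours cannot simply take this value, because the first site must also satisfy its own equation given their values. They attain their means by jumping to about $R/w$ with probability about $w^2$, and the pattern repeats. After $n$ steps along one path, the contribution to the moment of order $\kappa$ has been multiplied by $w^{n(2-\kappa/2)}$. There are about $\mu^n$ paths that leave distinguishable traces. Thus, the moment diverges when $\mu w^{2-\kappa/2}>1$.

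The bounds also apply to growing finite grids, without spatial stationarity and with any treatment of the boundary.

\begin{proposition}\label{prop:finite}
Let Assumptions \ref{ass:W} and \ref{ass:par} hold. For each $n$, let $Y^{(n)}$ be a process on $V_n=\{1,\dots,n\}^q\times\{1,\dots,p\}$ that is stationary in time and satisfies \eqref{eq:model} at all sites whose neighbours lie in $V_n$. If $\sup_{n,i}E|Y^{(n)}_{t,i}|^\kappa<\infty$ for some $\kappa>\kappa^*$, then
\[
\frac1{|V_n|}\sum_{i\in V_n}E\bigl|(Y^{(n)}_{t,i})^2-\bar m_i\bigr|\to0 .
\]
\end{proposition}

\section{Examples and Comparisons}\label{sec:examples}

First, consider rook contiguity with equal coefficients. Then $\nu=1$ and $D=2pq$. Paths that are monotone in each coordinate are neighbour-avoiding, so $\mu\ge pq=D/2$. For one variable on the square lattice, Theorem \ref{th:law} gives
\[
2\ln2-o(1)\le(4-\kappa^*)\ln(1/w)\le2\ln4+o(1).
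\]
The two constants in the theorem approach each other as $q\to\infty$. To see this, alternate two forward steps along one axis with $k=\lfloor\sqrt q\rfloor$ steps along distinct other axes. These paths are neighbour-avoiding, so
\[
\ln\mu\ge\ln p+\frac{k}{k+2}\ln(2q-2k)=\ln D-o(1).
\]
For queen contiguity, paths that advance along one axis in every step give $\mu\ge p\,3^{q-1}$. The gap again has the exact order $1/\ln(1/w)$.

Second, the geometry is essential. On the line, take $p=1$, $\xmat\Pi=0$ and equal nearest-neighbour weights. A symmetric two-state Markov chain has linear two-sided regressions (cf.\ Bryc 2001). Using it for the squares gives a bounded non-trivial solution. On a complete graph with $n$ sites, the spherical $t_k$ distribution has conditional variances $(k+\sum_{j\ne i}Y_j^2)/(k+n-3)$. Its tail index $k$ tends to infinity as the spill-overs vanish.

Third, consider the logarithmic equation of Otto (2022), with $\xmat\Pi=0$ and $\xmat B$ symmetric. Let $X$ be a Gaussian conditional autoregression with conditional means $a_i-\sigma^2/2+(\xmat BX)_i$ and conditional variance $\sigma^2$. Put $Y_i=\pm e^{X_i/2}$ with independent fair signs. Then
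\[
\ln Var(Y_i\mid Y_j,\ j\ne i)=a_i+\sum_jb_{ij}\ln Y_j^2,
\]
and all moments are finite. The logarithmic equation can therefore be an exact conditional variance without forcing heavy tails.

\section{Summary and Conclusion}\label{sec:conclusion}

A classical ARCH equation with mutual instantaneous spill-overs can be the exact conditional variance of a multivariate spatiotemporal process. On a lattice of dimension at least two, the price is a tail index strictly below four. For weak symmetric spill-overs, the shortfall has order $1/\ln(1/w)$, with constants given by the number of paths along which a shock can travel.

Three questions remain open. We have not determined whether $(4-\kappa^*)\ln(1/w)$ converges in a fixed dimension. The proof of Theorem \ref{th:gap} gives no explicit gap for strong spill-overs. Finally, our solutions were built to have many moments. It would be useful to find exact models with tractable likelihoods.

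\section*{Appendix}
\appendix
\section{Proofs}

We write $Z_S=(Z_i)_{i\in S}$ and $Z_{-i}=Z_{V\setminus\{i\}}$. The Euclidean norm of the location of site $i$ is $|i|$. A \emph{regression field} with deterministic intercepts $\alpha_i>0$ is a non-negative field such that
\[
E(Z_i\mid Z_{-i})=h_i:=\alpha_i+(\xmat BZ)_i
\]
and the means $m_i=EZ_i$ grow at most polynomially in $|i|$. Its residuals are $r_i=Z_i-h_i$. Note that $\alpha_i\le m_i$.

The weight of a walk is the product of the entries of $\xmat B$ along it. For a finite set $S$ and $x\notin S$, let $\theta_S(x,y)$ be the total weight of walks from $x$ that end on first entering $S$, at $y$. Let $G_S(x,v)$ be the total weight of walks from $x$ to $v$ outside $S$. Since $\xmat B/\rho$ is substochastic, $\sum_y\theta_S(x,y)\le\rho$ and $\sum_vG_S(x,v)\le1/(1-\rho)$.

\begin{lemma}\label{lem:reg}
For a regression field on $V$ or on a finite torus, there are constants $0\le c_S(x)\le m_x$ with
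\begin{gather*}
E(Z_x\mid Z_S)=c_S(x)+\sum_{y\in S}\theta_S(x,y)Z_y\le m_x+\rho\max_{y\in S}Z_y,\\
Z_x-E(Z_x\mid Z_S)=\sum_{v\notin S}G_S(x,v)r_v .
\end{gather*}
\end{lemma}

\begin{proof}
Outside $S$, the function $u_x=E(Z_x\mid Z_S)$ satisfies $u=\alpha+\xmat Bu$ and $Z-u=r+\xmat B(Z-u)$. On $S$, it equals $Z$. Iterate both equations $n$ times. The remainders have $L^1$ norm at most $\rho^n$ times a polynomial in $n$. Taking expectations gives $c_S(x)\le m_x$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
We first construct a random matrix that takes the place of the squared error of an ARCH time series. The maps below are over-relaxation steps (cf.\ Adler 1981). Their linear parts form a reflection representation of a Hecke algebra, and Step 2 adapts the usual proof that the roots of a Coxeter group are positive or negative (Humphreys 1990, Section 5.4). In Steps 1--4, $\mathbb Z^q$ is replaced by a large finite torus.

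\emph{Step 1: two sites.} For $\alpha\ge0$, define
\[
r(z)=z-\alpha-\xmat Bz,\qquad T_iz=z-Lr_i(z)e_i,
\]
where $e_i$ is the $i$-th unit vector. Then $r_i(T_iz)=-(L-1)r_i(z)$, and $r_j(T_iz)=r_j(z)+Lb_{ji}r_i(z)$ for $j\ne i$. The maps of non-adjacent sites commute and do not affect each other's residuals.

For $i\sim j$, apply $T_i,T_j,T_i,\dots$ in turn. Let $-x_k$ be the residual at the site of the $k$-th step just before that step. Then
\[
x_1=-r_i(z),\qquad x_2=-r_j(z)+Lb_{ji}x_1,\qquad x_{k+1}=Lb\,x_k-(L-1)x_{k-1},
\]
where $b$ alternates between $b_{ij}$ and $b_{ji}$. Suppose that $r_i(z),r_j(z)\le-c\le0$.

In the first case of \eqref{eq:L}, put $K=2/\underline b$. Then $Lb\ge2K$ and $L-1\le K^2$. Induction gives $x_{k+1}\ge Kx_k$, so all $x_k\ge c$.

In the second case, $K=Lw$ satisfies $K^2=L-1$. Hence $x_3=-Kr_j(z)$, and $x_1,x_2,x_3\ge c$. For arbitrary $z$, the three steps add $-L(r_i+Kr_j)$ to $z_i$ and $-L(r_j+Kr_i)$ to $z_j$. By symmetry, $T_iT_jT_i=T_jT_iT_j$.

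\emph{Step 2: all sites.} Consider the Coxeter group with one generator $s_i$ per site. For distinct non-adjacent sites, $s_is_j$ has order two. For adjacent sites, its order is infinite in the first case and three in the second. Write $|g|$ for word length.

We use two standard facts (Bj\"orner and Brenti 2005, Sections 2.4 and 3.3). Any two reduced words for $g$ are connected by braid relations. Each coset $g\langle s_i,s_j\rangle$ contains an element $g'$ with $|g'u|=|g'|+|u|$ for all $u\in\langle s_i,s_j\rangle$.

For a reduced word $g=s_{i_1}\cdots s_{i_k}$, put $z(g)=T_{i_k}\cdots T_{i_1}(\alpha/2)$. This is well defined by Step 1 and the first fact. With $c=\frac12\min_v\alpha_v$, we claim that
\begin{equation}\label{eq:ascent}
|gs_i|>|g|\quad\Longrightarrow\quad r_i(z(g))\le-c .
\end{equation}
The claim is clear at the identity. Otherwise, choose $j$ with $|gs_j|<|g|$ and write $g=g'u$ as in the second fact. Then $|g'|<|g|$, so $r_i(z(g'))$ and $r_j(z(g'))$ are at most $-c$ by induction. A reduced word for $u$ followed by $s_i$ is a reduced alternating word. Step 1 now gives \eqref{eq:ascent}.

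Thus, every step along a reduced word adds at least $Lc$ to one coordinate. The vector $z(g)$ is linear in $\alpha$, say $z(g)=\xmat M(g)\alpha$. On a pair $\{g,gs_i\}$, only the $i$-th coordinate varies. Its residual lies in $[-h_i,-c]$ at the shorter element and is multiplied by $-(L-1)$ at the longer one. Since $L\ge2$, we obtain, entrywise,
\begin{equation}\label{eq:Mbounds}
0\le\xmat M\le L(\xmat I+\xmat B\xmat M),\qquad
|\xmat M\alpha-\alpha-\xmat B\xmat M\alpha|\ge\tfrac12\inf_v\alpha_v .
\end{equation}

\emph{Step 3: a probability law.} Run a Markov chain on the group, starting at the identity. In each step, choose $i$ uniformly. Move to the longer element of $\{g,gs_i\}$ with probability $1/L$, and to the shorter one otherwise. The chain is irreducible, aperiodic and reversible for the measure $(L-1)^{-|g|}$.

The updated residual has conditional mean zero. For $\alpha\equiv1$, induction therefore bounds the mean of each coordinate of $z(g)$ by $1/(1-\rho)$ at all times. As $\sum_vz_v(g)\ge|g|$, the laws of the chain are tight, and it is positive recurrent. Let $g$ have the stationary law, which is proportional to $(L-1)^{-|g|}$, and put $\xmat M=\xmat M(g)$.

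The law of $\xmat M$ is translation invariant, and the bound on the means persists by Fatou's lemma. Conditioning on the pair $\{g,gs_i\}$ gives, for the rows,
\begin{equation}\label{eq:Mreg}
E(\xmat M_{i\cdot}\mid\xmat M_{k\cdot},\ k\ne i)=(\xmat I+\xmat B\xmat M)_{i\cdot}.
\end{equation}
In particular, $E\xmat M=\xmat G:=(\xmat I-\xmat B)^{-1}$.

\emph{Step 4: moments.} The row sums $Z_i$ of $\xmat M$ form a regression field with intercept one and $Z_i\le Lh_i$. Let $\phi(z)=z^{1+\eta}$ on $[0,R]$, continued by its tangent, and let $f(z)=\phi(z)/z$. The function $\phi$ is convex. The function $f$ is bounded, increasing and concave, with $f(0)=0$ and $f(cz)\le c^\eta f(z)$ for $c\ge1$. Hence $Q=\max_iE\phi(Z_i)$ is finite, and
\[
E\phi(Z_i)\le E[Z_if(Lh_i)]=E[h_if(Lh_i)].
\]
The right side is at most $L^\eta E\phi(h_i)\le\rho L^\eta Q+O(1)$, by convexity. Alternatively, subadditivity of $f$ and Lemma \ref{lem:reg} give
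\[
f(Lh_i)\le f(L)+(Lw)^\eta\sum_{k\sim i}f(Z_k),\qquad
E(h_i\mid Z_k)\le w(1+D\rho)Z_k+O(1).
\]
Then the right side is at most $Dw(Lw)^\eta(1+D\rho)Q+O(1)$. The $O(1)$ terms depend neither on $R$ nor on the torus. Under \eqref{eq:eta}, the moments $EZ_i^{1+\eta}$ are therefore uniformly bounded. As the inequalities are strict, the same holds for some $\eta'>\eta$.

\emph{Step 5: the infinite lattice.} Identify the tori with centred boxes. The entries of row $i$ beyond distance $k$ have total mean at most $\rho^k/(1-\rho)$. Each row is thus tight in $\ell^1(V)$, and a subsequence of the matrices converges in law, jointly in all rows.

The limit $\xmat M$ is translation invariant and satisfies \eqref{eq:Mbounds} for bounded $\alpha\ge0$. By uniform integrability, it satisfies \eqref{eq:Mreg}, tested against bounded continuous functions of finitely many rows, and $E\xmat M=\xmat G$. The entries decay exponentially in $L^1$ and are bounded in $L^{1+\eta'}$. By interpolation, $\sum_j\|M_{ij}\|_{1+\eta}<\infty$.

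\emph{Step 6: time.} Let $\bar{\xmat M}$ be the average of $N$ independent copies of $\xmat M$. It still satisfies \eqref{eq:Mreg} and the first part of \eqref{eq:Mbounds}. Put $\Gamma_{ij}=\|\bar M_{ij}\|_{1+\eta}$. By the law of large numbers in $L^{1+\eta}$ and dominated convergence, $\xmat\Gamma\to\xmat G$ in the row sum norm.

Assumption \ref{ass:par} gives $\xmat C\ind\le(\xmat I-\xmat B)\ind-\epsilon\ind$ for some $\epsilon>0$. Hence $\|\xmat G\xmat C\|_\infty\le1-\epsilon$, and we can fix $N$ with $\|\xmat\Gamma\xmat C\|_\infty<1$. For independent copies $\bar{\xmat M}_t$, define
\[
Z_t=\sum_{k\ge0}(\bar{\xmat M}_t\xmat C)\cdots(\bar{\xmat M}_{t-k+1}\xmat C)\,\bar{\xmat M}_{t-k}\,a .
\]
By independence and Minkowski's inequality, the $L^{1+\eta}$ norms are bounded by $\sum_k(\xmat\Gamma\xmat C)^k\xmat\Gamma a$. Moreover, $Z_t=\bar{\xmat M}_t(a+\xmat CZ_{t-1})$.

Put $Y_{t,i}=\pm Z_{t,i}^{1/2}$ with independent fair signs. Then \eqref{eq:Mreg} gives \eqref{eq:model}, and \eqref{eq:Mbounds} gives $\varepsilon_{t,i}^2\le L$. The process is ergodic as a function of an i.i.d.\ sequence. If it were trivial, $\bar{\xmat M}\alpha$ would be deterministic for $\alpha=a+\xmat C\bar m$. Each independent summand would then satisfy $\xmat M\alpha=\xmat G\alpha$, contrary to \eqref{eq:Mbounds}.
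\end{proof}

For the upper bounds, take a solution and put $Z=Z_0$ and $\alpha=a+\xmat CZ_{-1}$. Here, the subscripts $0$ and $-1$ are times. Define
\[
\mathcal T=\bigcap_{S\text{ finite}}\sigma\bigl(Z_{V\setminus S};\ Y_t,\ t<0\bigr).
\]
This $\sigma$-field is preserved by spatial shifts, lies in every $\mathcal F_{0,-i}$ and makes $\alpha$ measurable. Any stationary integrable field $U$ grows at most polynomially, since $\sum_i(1+|i|)^{-q-1}|U_i|$ has a finite mean. Apply this to $m_i=E(Z_i\mid\mathcal T)$. It follows that, under almost every conditional law given $\mathcal T$, $Z$ is a regression field with intercept $\alpha$.

\begin{lemma}\label{lem:seed}
For a non-trivial solution, $E(Z_i^2\mid\mathcal T)=\infty$ with positive probability for some $i$.
\end{lemma}

\begin{proof}
Suppose that all these moments are finite, and put $\sigma_i^2=E(r_i^2\mid\mathcal T)$. For $i\ne j$, the sum $r_j+b_{ji}r_i$ does not involve $Z_i$. For finite $S$ and distinct $i,j\notin S$, this gives
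\begin{equation}\label{eq:transport}
b_{ji}E(r_i^2\mid\mathcal T,Z_S)=-E(r_ir_j\mid\mathcal T,Z_S)=b_{ij}E(r_j^2\mid\mathcal T,Z_S).
\end{equation}
With $S=\emptyset$, we see that the $\sigma_i$ are deterministic positive multiples of each other. By non-triviality, they are positive on an event $\Omega_+$ of positive probability. By stationarity, the multiple is one for sites that differ by a shift. Thus, $\sigma_i$ is bounded in $i$.

A \emph{sparse line} $\mathbb L=\{y_k:k\in\mathbb Z\}$ consists of the shifts of a site $y_0$ by $kd$ along the first axis, where $d\ge2$. Since $q\ge2$, the complement of any subset of $\mathbb L$ is connected.

Let $S\subset\mathbb L$ be finite, and put $U_x=\ind_{\Omega_+}r_x^2/\sigma_x^2$. By \eqref{eq:transport}, $E(U_x\mid\mathcal T,Z_S)$ is the same for all $x\notin S$. By the ergodic theorem, averages of $U_x$ along the second axis converge in $L^1$ to a $\mathcal T$-measurable limit. Hence $E(U_x\mid\mathcal T,Z_S)$ is $\mathcal T$-measurable, which means that $E(r_x^2\mid\mathcal T,Z_S)=\sigma_x^2$.

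We now work under a conditional law given $\mathcal T$, on $\Omega_+$. The second series in Lemma \ref{lem:reg} converges in $L^2$. Together with \eqref{eq:transport}, it shows that $Var(Z_x\mid Z_S)$ is constant for all finite $S\subset\mathbb L$ and $x\in\mathbb L\setminus S$.

The rest follows Bryc and Pluci\'nska (1985). We show by induction on $k$ that all these conditional laws have the first $k$ moments of a normal law. This is clear for $k=2$. Let $k\ge3$, take distinct $x,y\in\mathbb L\setminus S$, condition on $Z_S$, and write $X=Z_x$, $X'=Z_y$.

By Lemma \ref{lem:reg}, the regressions of $X$ on $X'$ and of $X'$ on $X$ have non-negative intercepts and slopes $u,u'\in(0,1)$. For $l<k$, the induction hypothesis makes $E(X^l\mid X')$ a polynomial with leading term $u^lX'^l$. It is the same polynomial as for a normal pair with the same means and covariances. The same holds with $X$ and $X'$ exchanged.

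As the conditional variance is constant, $E(X'\wedge R\mid X)\ge u'(X\wedge R)-O(1)$. Therefore, uniformly in $R$,
\begin{align*}
u'E[X^{k-1}(X\wedge R)]&\le E[X^{k-1}(X'\wedge R)]+O(1)\\
&\le u^{k-1}E[X'^{k-1}(X'\wedge R)]+O(1).
\end{align*}
Combine this with the exchanged inequality. Since $(uu')^{k-2}<1$, the $k$-th moments are finite.

Let $\Delta_l$ be $E(X^lX'^{k-l})$ minus its value for the normal pair. Conditioning on $X'$ gives $\Delta_l=u^l\Delta_0$ for $l<k$. Conditioning on $X$ gives $\Delta_l=u'^{k-l}\Delta_k$ for $l>0$. Thus $\Delta_2=u\Delta_1$ and $\Delta_1=u'\Delta_2$, so $\Delta_1=\Delta_k=0$. This completes the induction.

With $S=\emptyset$, $Z_x$ has all moments of a normal law and is therefore normal. Its variance is at least $\sigma_x^2>0$, which contradicts $Z_x\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gap}]
The lower bound follows from Proposition \ref{prop:exist}. Suppose that $\kappa^*\ge4$. Then, for each $n\ge2$, some non-trivial solution has $EZ_i^{2-\delta}<\infty$ with $\delta=1/n$. We suppress the index $n$.

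\emph{Step 1: a limit of the tails.} The following limit plays the role of a tail process (Basrak and Segers 2009). It uses slowly changing weights, in the spirit of Patterson (1976), so no regular variation is needed. Put
\[
\chi=\Bigl(1+\sum_ve^{-\delta|v|}m_v\Bigr)^{-2},\quad
\ell(x)=1\wedge(R/x)^\delta,\quad
N=\max_{|i|=0}E[\chi Z_i^2\ell(Z_i)] .
\]
The weight $\chi$ is positive and $\mathcal T$-measurable. A spatial shift by $x$ changes it by a factor between $e^{-2\delta|x|}$ and $e^{2\delta|x|}$. The number $N$ is finite, and it diverges as $R\to\infty$ by Lemma \ref{lem:seed}. Choose $R$ with $N\ge n$.

For finite $\Lambda$, write $\|z\|_\Lambda=\max_{v\in\Lambda}z_v$. Let $\phi$ be a Borel function of $z_\Lambda$ with $|\phi|\le c\|z\|_\Lambda^2$. Along a fixed free ultrafilter, define
\[
\langle\phi\rangle=\lim_nN^{-1}E[\chi\,\phi(Z)\,\ell(\|Z\|_\Lambda)] .
\]
The sequence is bounded, because $\|Z\|_\Lambda^2\ell(\|Z\|_\Lambda)\le\sum_{v\in\Lambda}Z_v^2\ell(Z_v)$. For $0<x\le x'$, we have
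\begin{equation}\label{eq:slow}
0\le x\,(\ell(x)-\ell(x'))\le x\,((x'/x)^\delta-1)\,\ell(x')\le\delta x'\ell(x').
\end{equation}
Hence, enlarging $\Lambda$ does not change the limit. The functional $\langle\cdot\rangle$ is thus linear, positive and shift invariant. It satisfies the Cauchy--Schwarz inequality, and $\max_v\langle z_v^2\rangle=1$.

Put $\bar r_i=z_i-(\xmat Bz)_i$, and let $\Lambda$ contain $i$ and its neighbours. For any function $f$ of $z_{\Lambda\setminus\{i\}}$ with $|f|\le c\|z\|_{\Lambda\setminus\{i\}}$, we claim that
\begin{equation}\label{eq:orth}
\langle\bar r_if\rangle=0 .
\end{equation}
By \eqref{eq:slow}, the limit can be computed with the weight $\ell(\|Z\|_{\Lambda\setminus\{i\}})$, which does not involve $Z_i$. We may then replace $\bar r_i$ by $\alpha_i$. The resulting expectation is at most $c\sum_{v\in\Lambda}E(\chi m_im_v)$ in absolute value. This is bounded in $n$, whereas $N\to\infty$.

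We note two consequences of \eqref{eq:orth}. The function $u_v=\langle z_vz_y\rangle$ lies in $[0,1]$ and satisfies $u=\xmat Bu$ away from $y$. Hence
\begin{equation}\label{eq:decay}
\langle z_vz_y\rangle\le\rho^{\dist(v,y)} .
\end{equation}
Moreover, let $F$ be a bounded function of finitely many coordinates other than $i$ and $j$. As in \eqref{eq:transport},
\begin{equation}\label{eq:transport2}
b_{ji}\langle\bar r_i^2F\rangle=b_{ij}\langle\bar r_j^2F\rangle .
\end{equation}

\emph{Step 2: $\langle|\bar r_x|z_y\rangle=0$ for $x\ne y$.} This is clear if $\langle\bar r_x^2\rangle=0$. Otherwise, all $\langle\bar r_v^2\rangle$ are positive by \eqref{eq:transport2}. Take a sparse line through $y_0=y$, with spacing $d$ so large that $x\notin\mathbb L$. For bounded functions $F$ of finitely many coordinates on $\mathbb L$, put
\[
P(F)=\langle\bar r_v^2F\rangle/\langle\bar r_v^2\rangle,\qquad v\notin\mathbb L .
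\]
As $V\setminus\mathbb L$ is connected, \eqref{eq:transport2} shows that $P$ does not depend on $v$. Therefore, it is invariant under shifts along $\mathbb L$.

Fix an integer $K$, and let $A_k$ be the event that $z_{y_k}>z_{y_l}$ whenever $0<|l-k|\le K$. The events $A_1,\dots,A_K$ are disjoint, so $P(\ind_{A_0})\le1/K$. Outside $A_0$, we have $z_y^2\le\sum_{0<|l|\le K}z_yz_{y_l}$. Apply the Cauchy--Schwarz inequality on $A_0$ and on its complement. With \eqref{eq:decay}, we get
\[
\langle|\bar r_x|z_y\rangle\le\langle\bar r_x^2\rangle^{1/2}
\Bigl[K^{-1/2}+\Bigl(\sum_{0<|l|\le K}\rho^{\dist(y,y_l)}\Bigr)^{1/2}\Bigr].
\]
Let $d\to\infty$ and then $K\to\infty$.

\emph{Step 3: the contradiction.} Choose $y$ with $\langle z_y^2\rangle=1$ and $x\sim y$. Put $u_v=\langle z_v(z_x\wedge z_y)\rangle$. Every site $v$ differs from $x$ or from $y$, so Step 2 gives $u=\xmat Bu$ at all sites. As $u$ is bounded and $\rho<1$, it vanishes. However, \eqref{eq:orth} gives
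\[
u_x+u_y\ge\langle z_xz_y\rangle=\langle(\xmat Bz)_xz_y\rangle\ge b_{xy}>0 .
\]
Hence $\kappa^*<4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:law}]
The second condition in \eqref{eq:eta} holds if $\nu D(1+D\rho)w^{1-\eta}<1$. This gives the lower bound.

For the upper bound, put $\tau=w^{1/10}$. Constants in $O(\cdot)$ depend only on $D$ and $w/\underline b$, and $\tau$ is small in terms of these two numbers. Suppose that a non-trivial solution has $EZ_v^{1+\eta}<\infty$, where $\tau\le\eta\le1$. We show that
\begin{equation}\label{eq:goal}
\mu\,\underline b^{\,1-\eta}\le1+O(\tau).
\end{equation}
This implies the upper bound, since $\kappa=4-2(1-\eta)$ and $\ln\underline b/\ln w\to1$.

By Lemma \ref{lem:seed}, we can fix a conditional law given $\mathcal T$ with three properties: $Z$ is a regression field, $EZ_v^{1+\eta}$ grows at most polynomially, and $EZ_i^2=\infty$ for some $i$. All expectations below refer to this law. Fix $j\sim i$. Choose $R_0$ so large that
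\begin{equation}\label{eq:R0}
m_v\le w^42^kR_0\quad\text{whenever }k\ge0\text{ and }\dist(v,\{i,j\})\le k+5 .
\end{equation}

\emph{Step 1: a first edge.} For one ordering $(\gamma_0,\gamma_1)$ of $i$ and $j$, there is a Borel set $J\subset[R_0,\infty)$ with $P(Z_{\gamma_0}\in J)>0$ and
\begin{equation}\label{eq:start}
E\bigl(Z_{\gamma_1}\ind\{Z_{\gamma_1}\ge Z_{\gamma_0}\}\mid Z_{\gamma_0}\bigr)\ge\tfrac13b_{ij}Z_{\gamma_0}
\quad\text{on }\{Z_{\gamma_0}\in J\}.
\end{equation}
Suppose not. Put $f(z)=z\wedge R$ and $Q=E[Z_if(Z_i)+Z_jf(Z_j)]$. As $f(z)/z$ is non-increasing,
\begin{align*}
b_{ij}Q&\le E[Z_jf(Z_i)+Z_if(Z_j)]\\
&\le2E[Z_jf(Z_i);Z_j\ge Z_i]+2E[Z_if(Z_j);Z_i\ge Z_j]\\
&\le\tfrac23b_{ij}Q+2R_0(m_i+m_j).
\end{align*}
Thus $Q$ is bounded in $R$, contrary to $EZ_i^2=\infty$.

\emph{Step 2: weights along a path.} Fix a neighbour-avoiding path $\gamma_0,\dots,\gamma_n$, $n\ge4$, that starts with this edge. Put
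\[
X_k=Z_{\gamma_k},\qquad \xi_k=X_k/h_{\gamma_k},\qquad
w_k=b_{\gamma_k\gamma_{k+1}},\qquad P_k=w_0\cdots w_{k-1}.
\]
Let $\mathcal N_k$ be the set of sites off the path that are adjacent to some $\gamma_l$ with $l\le k+3$, and let $\mathcal N_{-1}=\emptyset$. Each set $\mathcal N_k\setminus\mathcal N_{k-1}$ has at most $4D$ elements. Let $I_k$ be the indicator that $Z_y\le\tau^8X_k$ for all $y$ in this set.

Put $\tau_1=\tau_2=\tau^4$ and $\tau_k=\tau$ for $k\ge3$. Define $\omega_k=\omega_k^\circ I_k$ recursively by
\begin{gather*}
\omega_0^\circ=\ind\{X_0\in J\},\qquad
\omega_1^\circ=\omega_0\ind\{X_1\ge X_0\},\\
\omega_{k+1}^\circ=\omega_k\,(1+\tau_k-\tau_k\xi_k)_+\qquad(k\ge1).
\end{gather*}
Because the path is neighbour-avoiding, $\omega_k$ depends only on the sites in $S_k=\{\gamma_0,\dots,\gamma_k\}\cup\mathcal N_k$. Likewise, $\omega_k^\circ$ depends only on $S_{k-1}\cup\{\gamma_k\}$, where $S_{-1}=\emptyset$.

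On $\{\omega_k^\circ>0\}$, we claim that
\begin{equation}\label{eq:growth}
X_l\le4\tau^6X_{l+1},\qquad h_{\gamma_l}\le(1+O(\tau^6))\,w_lX_{l+1}\qquad(1\le l<k).
\end{equation}
Suppose that the claim holds below $l$, so that $X_0\le\dots\le X_l$. The neighbours of $\gamma_l$ off the path have values at most $\tau^8X_{l-1}$. By \eqref{eq:R0}, its intercept is at most $2w^4X_{l-1}$. Hence
\[
h_{\gamma_l}\le w_lX_{l+1}+2wX_{l-1}.
\]
A positive weight requires $X_l\le2\tau^{-4}h_{\gamma_l}\le2\tau^6X_{l+1}+4\tau^6X_l$. Both parts of \eqref{eq:growth} follow.

Consequently, where $\omega_k^\circ$ or $\omega_k$ is positive, $X_k$ is the largest value on which that weight depends. There, we also have $m_v\le2w^4X_k$ whenever $\dist(v,\gamma_0)\le k+5$.

\emph{Step 3: conditional means.} On $\{\omega_k^\circ>0\}$, condition on the sites in $S_{k-1}\cup\{\gamma_k\}$. By Lemma \ref{lem:reg}, each site in $\mathcal N_k\setminus\mathcal N_{k-1}$ has conditional mean $O(w)X_k$. By Markov's inequality, $I_k=0$ has conditional probability $O(\tau^2)$. Thus
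\begin{equation}\label{eq:side}
E(X_k\omega_k)\ge(1-O(\tau^2))E(X_k\omega_k^\circ).
\end{equation}

Next, on $\{\omega_k>0\}$, put $x_l=E(X_{k+l}\mid Z_{S_k})$, omitting terms beyond the end of the path. Lemma \ref{lem:reg} gives $x_l=O(w)X_k$ for $1\le l\le4$. The regression equations at $\gamma_{k+1}$ and $\gamma_{k+3}$ then give
\begin{equation}\label{eq:x1}
w_kX_k\le x_1\le(1+O(\tau^8))w_kX_k,\qquad x_3=O(w\tau^8)X_k .
\end{equation}
The neighbours of $\gamma_{k+2}$ off the path have values at most $\tau^8X_k$. For $k\ge2$, they lie in $\mathcal N_{k-1}$, and their values are at most $\tau^8X_{k-1}\le4\tau^4wX_k$. The equation at $\gamma_{k+2}$ therefore yields
\begin{equation}\label{eq:x2}
x_2\le\beta_kw_kw_{k+1}X_k,\qquad
\beta_0,\beta_1=O(\tau^{-2}),\qquad\beta_k=1+O(\tau^4)\quad(k\ge2).
\end{equation}

\emph{Step 4: the weights lose little mass.} Put $a_k=E(X_k\omega_k)/P_k$ and $c_0=E(X_0;X_0\in J)$. The number $c_0>0$ does not depend on the path, and $c_0/2\le a_0\le c_0$ by \eqref{eq:side}.

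Lemma \ref{lem:reg} bounds $E(X_1\mid Z_{S_0})$ by $m_{\gamma_1}+\rho X_0+\rho\sum_{y\in\mathcal N_0}Z_y$. It follows that
\[
E(X_1(1-I_0)\mid X_0)=O(w\tau^2)X_0\quad\text{on }\{X_0\in J\}.
\]
With \eqref{eq:start} and \eqref{eq:side}, this gives $a_1\ge c_0/4\ge a_0/4$.

Now let $1\le k<n$. We have $\omega_k\le(1+\tau)\omega_{k-1}$, and $X_{k+1}\omega_{k-1}$ does not involve $X_k$. Given all other sites, $\xi_k$ has mean one. Hence
\begin{align*}
E(X_{k+1}\omega_{k+1}^\circ)&\ge(1+\tau_k)E(X_{k+1}\omega_k)-\tau_kE(X_{k+1}\omega_k\xi_k)\\
&\ge(1+\tau_k)E(X_{k+1}\omega_k)-\tau_k(1+\tau)E(X_{k+1}\omega_{k-1}).
\end{align*}
By \eqref{eq:side}--\eqref{eq:x2},
\[
a_{k+1}\ge(1-O(\tau^2))\bigl[(1+\tau_k)a_k-\tau_k(1+\tau)\beta_{k-1}a_{k-1}\bigr].
\]
We bound successive ratios, as in the counting method of Rosenfeld (2020). For $k=1,2$, we have $\tau_k\beta_{k-1}=O(\tau^2)$, so $a_{k+1}/a_k\ge1-O(\tau^2)$. For $k\ge3$, suppose that $a_k/a_{k-1}\ge1-\tau$. Then
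\[
\frac{a_{k+1}}{a_k}\ge(1-O(\tau^2))\Bigl[1+\tau-\frac{\tau+O(\tau^2)}{1-\tau}\Bigr]=1-O(\tau^2)\ge1-\tau,
\]
with constants that do not depend on $k$. This proves the first of the bounds
\begin{equation}\label{eq:mass}
\begin{split}
E(X_n\omega_n)&\ge\tfrac14c_0P_n(1-O(\tau^2))^n,\\
E(X_n;\omega_n>0)&\le c_0P_n(1+O(\tau^2))^n .
\end{split}
\end{equation}
The second follows by iterating \eqref{eq:x1}.

\emph{Step 5: the contribution of one path.} By convexity, $(1+\tau-\tau\xi)_+\le\xi^{-\tau}$. By \eqref{eq:growth}, $\xi_k^{-1}\le(1+O(\tau^6))w_kX_{k+1}/X_k$. The product over $3\le k<n$ telescopes, and $X_3\ge R_0$. Thus
\[
\omega_n\le4\,(1+O(\tau^2))^n\Bigl(\frac{P_nX_n}{P_3R_0}\Bigr)^{\tau}.
\]
Let $c$ denote positive numbers that depend neither on $n$ nor on the path. From \eqref{eq:mass},
\[
E(X_n^{1+\tau};\omega_n>0)\ge c\,P_n^{1-\tau}(1-O(\tau^2))^n .
\]
H\"older's inequality and the second bound in \eqref{eq:mass} now give
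\begin{equation}\label{eq:onepath}
E(X_n^{1+\eta};\omega_n>0)\ge
\frac{E(X_n^{1+\tau};\omega_n>0)^{\eta/\tau}}{E(X_n;\omega_n>0)^{\eta/\tau-1}}
\ge c\,P_n^{1-\eta}(1-O(\tau))^n .
\end{equation}

\emph{Step 6: summing over paths.} On $\{\omega_n>0\}$, the site $\gamma_{n-1}$ has the strictly largest value among the neighbours of $\gamma_n$. For $1\le k<n$, the site $\gamma_{k-1}$ has the strictly largest value among the neighbours of $\gamma_k$ other than $\gamma_{k+1}$. The path can therefore be read off from $Z$ and its endpoint. Hence, different paths of length $n$ with the same endpoint have disjoint events $\{\omega_n>0\}$.

Summing \eqref{eq:onepath} and using $P_n\ge\underline b^n$, we obtain
\[
\sum_{v:\ \dist(v,\gamma_0)\le n}EZ_v^{1+\eta}\ge
c\,N_n(\gamma_0,\gamma_1)\bigl[\underline b^{\,1-\eta}(1-O(\tau))\bigr]^n .
\]
The left side grows at most polynomially in $n$. Taking $n$-th roots proves \eqref{eq:goal}.
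\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Extend $Y^{(n)}$ by zero and recentre it at a uniformly chosen location of the grid. The resulting laws are tight. Every limit is stationary in space and time and has finite moments of order $\kappa$. Since $\kappa>2$, the squares are uniformly integrable. Thus \eqref{eq:model}, tested against bounded continuous functions of finitely many observations, passes to the limit. Every limit is therefore a solution, and it is trivial because $\kappa>\kappa^*$. Its squares equal $\bar m$, and uniform integrability gives the claim.
\end{proof}

\end{document}
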